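\documentclass[a4paper,11pt,fleqn]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{regc}{Regularity Condition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\oY}{\overline Y}
\newcommand{\oep}{\overline\varepsilon}
\newcommand{\hk}{\widehat k}
\newcommand{\hq}{\widehat q}
\DeclareMathOperator{\diam}{diam}

\title{Data Segmentation for Time Series Based on Moving Sums with a Moving Inspection Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multiple change point problem for parameters defined by estimating equations, such as quantiles, regression coefficients or the parameters of a Poisson autoregression. The MOSUM-score procedure of Kirch and Reckruehm evaluates the estimating function once per observation. It finds only those changes that are visible at its inspection parameter, and its theory covers boundedly many changes of fixed size. We show that the same $n$ evaluations suffice to find all changes if the inspection parameter is allowed to move. The resulting procedure reads the data once and never solves an estimating equation. The number of changes may diverge, their sizes may vanish and the estimating function may be discontinuous. Under a Bernstein inequality, the minimax rates for separation and localization are attained without additional logarithms, in linear time and with memory of order $\log^2 n$. Under the mixing conditions of Kirch and Reckruehm, every parameter change is located with error $O_P(1)$, and a spacing of $\sqrt n$ is always enough. We also determine the order of the minimal number of evaluations. For changes of size $\delta$ in dimension $p$, fixing the inspection parameters in advance multiplies it by $\delta^{-p}$.
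\end{abstract}

\section{Introduction}
Long series of measurements, for example in genetics, finance or geophysics, are often described well by a model whose parameters jump at a few unknown times. Data segmentation is the task of estimating how many such times there are and where they lie; see \citet{CK24} for a survey.

For changes in the mean the attainable accuracy is known. With Gaussian errors, a jump of size $\delta$ at distance $\Delta$ from its neighbours can be found once $\delta^2\Delta$ exceeds a multiple of $\log(n/\Delta)$. It can then be located with an error of order $\delta^{-2}$, and neither rate can be improved \citep{VFLR}. Moving sum (MOSUM) procedures for the mean are analysed by \citet{EK} and \citet{CK22}. \citet{Luo} obtain optimal localization for changes in higher moments under serial dependence.

A parameter that is only defined implicitly, as the zero of $\theta\mapsto EH(X_t,\theta)$, is more expensive to monitor. The methods of \citet{BKW} and \citet{ZJS} refit the model on many subsamples, and so does the MOSUM-Wald procedure of \citet{KR}. The MOSUM-score procedure of the latter paper instead looks for mean changes in $H(X_t,\widetilde\theta)$, where $\widetilde\theta$ is a single \emph{inspection parameter}. Its main results, Theorems~3.5 and~3.6, give consistency and the localization rate $O_P(1)$ for boundedly many changes of fixed size. They apply only to the \emph{detectable} changes, at which $EH(X_t,\widetilde\theta)$ jumps. Recursion and pruning are suggested there as ways to reach the other changes and to handle several scales, but their analysis is left open.

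Several other papers reduce the cost of model fitting. \citet{CO} fit regressions on a coarse grid. \citet{QWZ} reuse $O(n)$ proxy fits and obtain rates for high-dimensional regression that are optimal up to a logarithm. \citet{ZD} and \citet{SN} use gradient steps, with one iterate for each candidate change point under consideration. Fewer locations or observations are examined by \citet{Kov} and \citet{LBM}, and \citet{GT} study the sample complexity for means under bandit feedback. We know of no procedure for general estimating equations that attains the two optimal rates with a bounded number of evaluations of $H$ per observation.

In this paper we give such a procedure, with one evaluation per observation. The same values $H(X_t,\vartheta_t)$ are used to steer the inspection parameter $\vartheta_t$ towards the current true parameter, to detect the next change, and to locate it. In the setting of \citet{KR} this yields the rate $O_P(1)$ for all changes (Theorem~\ref{th:mixing}). More generally it yields the minimax rates for arbitrarily many changes on different scales (Theorem~\ref{th:rates}). Matching lower bounds show that the number of evaluations is of optimal order, and that it cannot be achieved with inspection parameters fixed in advance (Theorem~\ref{th:cost}).

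Several ingredients are borrowed. Moving sums of an estimating function at an earlier estimate are used for sequential testing by \citet{KW}. The two update rules below are versions of zooming \citep{KSU} and of stochastic approximation \citep{RM}. Rounding an estimator to avoid equicontinuity conditions is due to Le~Cam \citep[see][Section~5.7]{vdV}. Scale-dependent thresholds are used by \citet{DS}, shrinking bandwidths by \citet{LM}, and our storage scheme resembles that of \citet{DGIM}. The main step in our proofs is to show that, despite random restarts and contaminated updates, the inspection parameters used near each change lie in a deterministic set of bounded size. This is why no logarithm is lost.

Section~\ref{sec:method} describes the procedure, gives examples and bounds the probability of a false alarm. Consistency and localization are treated under high-level assumptions in Section~\ref{sec:cons}, and under tail and mixing conditions in Section~\ref{sec:reg}. Section~\ref{sec:cost} compares the cost of moving and fixed inspection parameters, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

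\section{Data Segmentation with a Moving Inspection Parameter}\label{sec:method}
\subsection{Model and Moving Sum Statistics}
Intervals of time consist of integers, $\|\cdot\|$ is the Euclidean norm and $B(c,\rho)$ is a closed ball. We observe $X_1,\dots,X_n$, where $X_t$ may contain regressors or lagged values. Let $\Theta\subset\mathbb R^p$ be compact, and let $H(x,\theta)\in\mathbb R^p$ be measurable in $x$. The points $0=k_0<k_1<\dots<k_q<k_{q+1}=n$ define segments $I_j=(k_{j-1},k_j]$. All quantities may depend on $n$.

\begin{assumption}\label{as:model}
For $t\in I_j$ and $\theta\in\Theta$ we have $EH(X_t,\theta)=m_j(\theta)$. There are $\kappa\ge1$ and $\theta_j\in\Theta$, with $m_j(\theta_j)=0$ and $\theta_j\ne\theta_{j+1}$, such that for all $j$ and all $\theta,\theta'\in\Theta$
\[
\|m_j(\theta)\|\ge\kappa^{-1}\|\theta-\theta_j\|,\qquad
\|m_j(\theta)-m_j(\theta')\|\le\kappa\|\theta-\theta'\|.
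\]
\end{assumption}
Only expectations enter this assumption, so the model behind $H$ may be misspecified. We speak of the \emph{monotone case} if, in addition, $\Theta$ is convex and $\langle m_j(\theta),\theta-\theta_j\rangle\ge\kappa^{-1}\|\theta-\theta_j\|^2$. For $j\le q$ put
\[
\delta_j=\|\theta_{j+1}-\theta_j\|,\qquad
d_j=\|m_{j+1}(\theta_j)\|,\qquad
\Delta_j=\min(|I_j|,|I_{j+1}|).
\]
Then $\delta_j/\kappa\le d_j\le\kappa\delta_j$. Thus the $j$th change is always visible at the unknown inspection parameter $\theta_j$.

Our statistics are the moving averages
\[
\oY_W=\frac1{|W|}\sum_{t\in W}Y_t,\qquad Y_t=H(X_t,\vartheta_t),
\]
where $\vartheta_t$ is computed from $Y_1,\dots,Y_{t-1}$. For each bandwidth $2^i\le n$ we fix a threshold $w_i>0$ and a finite set $\cN_i\subset\Theta$, both deterministic.

\begin{assumption}\label{as:tuning}
\begin{enumerate}[(a)]
\item $w_0\ge\diam\Theta$ and $w_i/3\le w_{i+1}\le w_i$.
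\item Every point of $\Theta$ is within distance $w_i/\kappa^3$ of $\cN_i$. For some integer $N\ge8$ and all $i$, no ball of radius $99\kappa w_i$ contains more than $N$ points of $\cN_i$.
\end{enumerate}
\end{assumption}
By a volume comparison, maximal $(w_i/\kappa^3)$-separated sets satisfy (b) with $N=\lceil200\kappa^4\rceil^p$. If $\Theta$ is a box, regular grids satisfy it with some $N$ depending only on $p$ and $\kappa$.

\subsection{Segmentation Algorithm}
The data are processed in \emph{runs}, the first of which starts at time $1$. Let $K\ge8$ be as specified below. For a run that starts at time $s+1$, put $o=s-K$. \emph{Level} $\ell=0,1,\dots$ of the run is the interval
\[
(o+K2^\ell,\;o+K2^{\ell+1}],
\]
divided into $K$ \emph{blocks} of length $2^\ell$. A level that begins by time $n$ has $2^\ell\le n$. The inspection parameter is constant on each block. Each level has a centre $c_\ell\in\Theta$, where $c_0$ is arbitrary. One of the following rules is used throughout.

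\medskip\noindent
\textbf{Search rule} ($K=N$). Assign the points of $\cN_\ell\cap B(c_\ell,14\kappa w_\ell)$ to the blocks of level $\ell$, using each at least once. Let $c_{\ell+1}$ be the parameter of a block $W$ with minimal $\|\oY_W\|$.

\medskip\noindent
\textbf{Gradient rule} ($K=\lceil8\kappa^4\rceil$, monotone case only). Start level $\ell$ with $z=c_\ell$. On each block $W$ use a point $\vartheta\in\cN_\ell$ nearest to $z$. Obtain the next $z$ by projecting $\vartheta-\kappa^{-3}\oY_W$ first onto $B(c_\ell,13\kappa w_\ell)$ and then onto $\Theta$. The last $z$ is $c_{\ell+1}$.

\medskip
A \emph{window of order $i$} is an interval $(x,x+2^i]$ with $x\in o+2^i\mathbb Z$. It is \emph{admissible} if it lies in a single block. It is \emph{significant} if it is admissible and
\[
\|\oY_W\|>500\kappa^2w_i.
\]
The procedure consists of three steps.
\begin{enumerate}[1.]
\item \emph{Alarm.} The run ends at the first time $\tau$ at which, for some $G=2^i$, both $(\tau-2G,\tau-G]$ and $(\tau-G,\tau]$ are significant windows. Let $G^*=2^{i^*}$ be the smallest such bandwidth and put $A=\|\oY_{(\tau-G^*,\tau]}\|$. Call a window $W$ \emph{high} if $W\subset(s,\tau]$ and $\|\oY_W\|>A/2$.
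\item \emph{Backward scan.} Start at $x=\tau-2G^*$. While $(x-G^*,x]$ is high, decrease $x$ by $G^*$. Call the result $x_{G^*}$.
\item \emph{Refinement.} For $g=G^*/2,G^*/4,\dots,1$, let $x_g$ be the smallest $y\in x_{2g}+\{-2g,-g,0,g\}$ for which $(y,y+g]$ is high. If there is none, let $x_g=x_{2g}+2g$. Report $x_1$ as a change point and start a new run at $\tau+1$.
\end{enumerate}
The procedure stops at time $n$. We write $\hq$ for the number of alarms, $\tau_j$ for their times and $\hk_j$ for the reported points. Two significant windows are required so that the second lies entirely after the change. Then $A$ estimates $d_j$ up to a constant factor, and Steps 2 and 3 adapt to the size of the change.

\subsection{Examples}
\subsubsection{Changes in the Median}
Let $X_t=\theta_j+e_t$ on $I_j$, let $\Theta$ be an interval and take $H(x,\theta)=1_{\{x\le\theta\}}-1/2$. Suppose that the errors have median zero and a common bounded density which is bounded away from zero near the origin. This is a monotone case. For errors supported on $[-1,1]$, a fixed inspection parameter sees the $j$th change only if it lies within distance $1$ of the interval between $\theta_j$ and $\theta_{j+1}$; compare Figure~2 of \citet{KR}.

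\subsubsection{Linear Regression and Poisson Autoregression}
Least squares with regressors $Z_t$ gives $m_j(\theta)=E(Z_tZ_t^T)(\theta-\theta_j)$. On a convex $\Theta$ this is a monotone case if the eigenvalues of $E(Z_tZ_t^T)$ lie in $[\kappa^{-1},\kappa]$.

For a piecewise stationary Poisson autoregression $U_t$ of order one, put $Z_t=(1,U_{t-1})^T$ and $H=Z_t(1-U_t/Z_t^T\theta)$. Then $m_j(\theta)=E(Z_tZ_t^T/Z_t^T\theta)(\theta-\theta_j)$. This is a monotone case on compact convex subsets of $(0,\infty)\times(0,1)$.

\subsubsection{A Fixed Inspection Parameter}
Given any $H$ and $\widetilde\theta$, consider $H'(x,\eta)=\eta-H(x,\widetilde\theta)$ on a compact convex set containing all $EH(X_t,\widetilde\theta)$. This is a monotone case with $\kappa=1$, whether or not $H$ identifies a parameter. Its change points are exactly the detectable changes of \citet{KR}. The problem solved by their procedure for a fixed $\widetilde\theta$ is therefore a special case of ours.

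\subsection{Threshold Selection}\label{sec:thr}
Let $\oep_W(\theta)=|W|^{-1}\sum_{t\in W}\{H(X_t,\theta)-EH(X_t,\theta)\}$ and $I_{q+2}=\emptyset$. The noise enters our bounds only through
\[
\pi(G,u)=\sup_{\theta,j,a}P\Big(\max\big\{\|\oep_{(x,x+G]}(\theta)\|:\ a\le x<a+G,\ (x,x+G]\subset I_j\cup I_{j+1}\big\}>u\Big),
\]
where an empty maximum is zero. The supremum over $\theta$ stands outside the probability, so no uniform law of large numbers is involved. Define the deterministic sets
\[
\Theta_{j,\ell}=\cN_\ell\cap B(\theta_j,99\kappa w_\ell),
\]
each of which has at most $N$ elements. Let $\cE$ be the event that $\|\oep_W(\theta)\|\le w_i$ for all $j\le q+1$, all $0\le i\le\ell\le\log_2n$, all $\theta\in\Theta_{j,\ell}$ and all intervals $W\subset I_j\cup I_{j+1}$ of length $2^i$.

\begin{theorem}\label{th:null}
Under Assumptions~\ref{as:model} and~\ref{as:tuning},
\begin{equation}\label{eq:alpha}
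P(\cE^c)\le\overline\alpha:=2N\sum_{0\le i\le\log_2n}\frac n{2^i}\,\log_2\Big(\frac{2n}{2^i}\Big)\,\pi(2^i,w_i).
\end{equation}
On $\cE$, a run that starts in $I_j$ raises no alarm up to and including time $k_j$. In particular $\hq\le q$ on $\cE$.
\end{theorem}
No condition on the spacing is needed here. Thresholds for which $\overline\alpha$ is below a prescribed level are given in Section~\ref{sec:reg}.

\section{Consistency of the Segmentation Procedure}\label{sec:cons}
\subsection{Detectability and Consistency}
Each change has its own bandwidth, which the procedure does not need to know.

\begin{assumption}\label{as:space}
For each $j\le q$ there is an $i$ with $700\kappa^2w_i\le d_j$ and $4K2^i\le\Delta_j$. We denote the smallest such $i$ by $i_j$ and put $G_j=2^{i_j}$.
\end{assumption}

\begin{theorem}\label{th:cons}
Let Assumptions~\ref{as:model}, \ref{as:tuning} and~\ref{as:space} hold. On $\cE$, and hence with probability at least $1-\overline\alpha$,
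\[
\hq=q,\qquad k_j<\tau_j<k_j+3G_j,\qquad|\hk_j-k_j|<3G_j\qquad(j=1,\dots,q).
\]
\end{theorem}

\subsection{Localization Rates}
The bandwidth $G_j$ includes the price of scanning the whole sample. The next proposition shows that the final error depends only on the noise close to $k_j$, at boundedly many deterministic parameters.

\begin{proposition}\label{pr:local}
Under the assumptions of Theorem~\ref{th:cons} there are deterministic sets $\Theta_j^*\subset\Theta\cap B(\theta_j,d_j/(7\kappa))$ with at most $4N$ elements and the following property. Let $G\ge1$ be a power of two. Suppose that $\cE$ occurs and that
\begin{equation}\label{eq:local}
\|\oep_W(\theta)\|\le d_j/5
\end{equation}
for all $\theta\in\Theta_j^*$, all powers of two $g$ with $G\le g\le G_j$, and all intervals $W\subset(k_j-4g,k_j+4g]$ of length $g$. Then $|\hk_j-k_j|<3G$.
\end{proposition}

\begin{theorem}\label{th:loc}
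Under the assumptions of Theorem~\ref{th:cons}, for every $j\le q$ and every power of two $G\ge1$,
\[
P\big(\cE\cap\{|\hk_j-k_j|\ge3G\}\big)\le32N\sum_{v\ge0}\pi(2^vG,d_j/5).
\]
\end{theorem}
This bound involves neither the thresholds nor a factor growing with $n$ or $q$.

\section{Regularity Conditions for Explicit Rates}\label{sec:reg}
\begin{regc}\label{rc:tails}
There are $a_1,a_2>0$ such that one of the following holds for all $j$, all $\theta\in\Theta$, all intervals $J\subset I_j$ and every coordinate $S$ of $|J|\,\oep_J(\theta)$:
\begin{enumerate}[(a)]
\item $P(|S|>y)\le a_1\exp\{-a_2y^2/(|J|+y)\}$ for all $y\ge0$;
\item $E|S|^r\le a_1|J|^{r/2}$, where $r>2$ is fixed.
\end{enumerate}
\end{regc}
Part (a) holds, for example, for independent observations with uniformly sub-exponential scores. The dependence between different segments is arbitrary in both parts.

\begin{lemma}\label{le:pi}
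Parts (a) and (b) of Regularity Condition~\ref{rc:tails} imply, respectively,
\begin{align}
\pi(G,u)&\le C_0\exp\{-G\min(u^2/\sigma^2,u/\sigma)\},\label{eq:exp}\\
\pi(G,u)&\le\big(\sigma/(u\sqrt G)\big)^r.\label{eq:pol}
\end{align}
Here $C_0\ge1$ and $\sigma\ge\max(1,\diam\Theta)$ depend only on $a_1,a_2,r,p$ and $\diam\Theta$.
\end{lemma}

For a level $\alpha\in(0,1)$ the corresponding thresholds are
\begin{align}
w_i&=\sigma\Big(\sqrt{\xi_i/2^i}+\xi_i/2^i\Big),\qquad \xi_i=\log\frac{8NC_0}\alpha+3\log\frac n{2^i},\label{eq:wexp}\\
w_i&=\frac\sigma{2^{i/2}}\Big(\frac{Nn}{\alpha2^i}\log_2^3\frac{16n}{2^i}\Big)^{1/r}.\label{eq:wpol}
\end{align}

\begin{theorem}\label{th:rates}
Let Assumptions~\ref{as:model} and~\ref{as:tuning}(b) hold, and let $C_0\ge1$ and $\sigma\ge\max(1,\diam\Theta)$. The following is true with a constant $C$ that depends only on $p,\kappa,N,\sigma,C_0$ and $r$.
\begin{enumerate}[(a)]
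\item Assume \eqref{eq:exp} and use the thresholds \eqref{eq:wexp}. If
\[
\delta_j^2\Delta_j\ge C\log\frac n{\alpha\Delta_j}\qquad\text{for all }j\le q,
\]
then $P(\cE)\ge1-\alpha$, we have $\hq=q$ on $\cE$, and for all $j\le q$ and $y>0$
\[
P\big(\cE\cap\{\delta_j^2|\hk_j-k_j|>y\}\big)\le Ce^{-y/C}.
\]
\item Assume \eqref{eq:pol} for some $r\ge2$ and use the thresholds \eqref{eq:wpol}. If
\[
\delta_j^2\Delta_j\ge C\Big(\frac n{\alpha\Delta_j}\log^3\frac n{\Delta_j}\Big)^{2/r}\qquad\text{for all }j\le q,
\]
then the same conclusions hold with $Cy^{-r/2}$ in place of $Ce^{-y/C}$.
\item Let $\Theta$ be a box and let the $\cN_i$ be regular grids. Apart from the $n$ evaluations of $H$, the procedure takes at most $Cn$ arithmetic operations. Part (a) remains true for a version that stores at most $C\log n\,\log(n/\alpha)$ numbers besides its output.
\end{enumerate}
\end{theorem}

\begin{remark}
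For $\alpha\to0$ a union bound shows that $\max_j\delta_j^2|\hk_j-k_j|$ is $O_P(\log(q+1))$ in (a) and $O_P(q^{2/r})$ in (b). The separation and localization rates in (a) are of minimax order already for Gaussian means \citep{VFLR}. The faster procedure of that paper takes $O(n\log n)$ operations. Unlike ours, it also tolerates further changes that are too small to be detected.
\end{remark}

We now turn to the asymptotic setting of \citet{KR}. There the constants $\kappa$ and $\sigma$ need not be known.

\begin{regc}\label{rc:mixing}
Let $q$, $\Theta$ and $H$ be fixed. Let $X_t=X_t^{(j)}$ on $I_j$, for stationary sequences $\{X_t^{(j)}\}$ that do not depend on $n$. For some $\nu>0$ and $\beta>1+2/\nu$, and for all $j$, assume the following.
\begin{enumerate}[(a)]
\item The strong mixing coefficients of $\{X_t^{(j)}\}$ at lag $t$ are $O(t^{-\beta})$, and $\sup_\theta E\|H(X_1^{(j)},\theta)\|^{2+\nu}<\infty$.
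\item The function $m_j$ is Lipschitz and has a unique zero $\theta_j$, at which it is differentiable with an invertible Jacobian. Consecutive zeros differ.
\item There are measurable $F_\rho$ with $EF_\rho(X_1^{(j)})\to0$ as $\rho\to0$, such that $\|H(x,\theta)-H(x,\theta_l)\|\le F_\rho(x)$ whenever $l\le q+1$ and $\|\theta-\theta_l\|\le\rho$.
\end{enumerate}
\end{regc}
Define $r_*$ by $1/r_*=1/(2+\nu)+1/(2\beta)$. The condition on $\beta$ is equivalent to $r_*>2$.

\begin{theorem}\label{th:mixing}
Let Regularity Condition~\ref{rc:mixing} hold and fix $r\in[2,r_*)$. Let all segments have length at least $n^\gamma$ for some $\gamma>2/(r+2)$. Use the search rule and the thresholds \eqref{eq:wpol} with $\kappa=\sigma=1/\alpha=\log n$, maximal separated sets $\cN_i$ and $N=\lceil200\kappa^4\rceil^p$. Then
\[
P(\hq=q)\to1,\qquad\max_{j\le\min(q,\hq)}|\hk_j-k_j|=O_P(1).
\]
\end{theorem}

\begin{remark}
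On a convex $\Theta$, Regularity Conditions 4.1 and 4.2 of \citet{KR} and the identifiability hypothesis of their Lemma~3.3 imply Regularity Condition~\ref{rc:mixing}. Indeed, a second order Taylor expansion gives the moment bound, and one can take $F_\rho=\rho\sup_\theta\|\nabla H(\cdot,\theta)\|$. Under these conditions Theorem~\ref{th:mixing} extends the conclusions of their Theorems~3.5 and~3.6 from the detectable changes to all changes.

For independent data with $2+\nu$ moments, their invariance principle requires a spacing of larger order than $n^{2/(2+\nu)}\log n$. Here any $\gamma>2/(4+\nu)$ is possible. Under mixing, $\gamma=1/2$ is always possible.
\end{remark}

\section{Comparison of Moving and Fixed Inspection Parameters}\label{sec:cost}
Fix $p$ and let $\Theta=[0,1]^p$. For an integer $\Delta$ and $\delta>0$, let $\mathcal P(n,\Delta,\delta)$ be the class of pairs of a function $H$ and a law of independent observations such that
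\begin{itemize}
\item Assumption~\ref{as:model} holds with $\kappa=2$,
\item $E\exp(\|H(X_t,\theta)-EH(X_t,\theta)\|^2/4)\le2$ for all $t$ and $\theta$,
\item $|I_j|\ge\Delta$ and $\delta_j\ge\delta$ for all $j$.
\end{itemize}
Consider possibly randomized procedures that know $n,\Delta,\delta$ and access the data only by requesting values $H(X_t,\theta)$, in any order. A procedure \emph{succeeds} if $\hq=q$ and $|\hk_j-k_j|<\Delta/2$ for all $j$.

Let $T_{\mathrm{ad}}$ be the smallest deterministic bound on the number of requests with which success has probability at least $3/4$ throughout $\mathcal P(n,\Delta,\delta)$. Define $T_{\mathrm{fix}}$ in the same way for procedures that choose all requests before seeing any answer. These include MOSUM-score procedures with any number of bandwidths and of deterministic or randomly drawn inspection parameters.

\begin{theorem}\label{th:cost}
There are $c,C>0$, depending only on $p$, such that the following holds whenever $n/\Delta\ge C$, $\delta\le c$ and $\delta^2\Delta\ge C\log(n/\Delta)$.
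\begin{enumerate}[(a)]
\item With $T=n\log(n/\Delta)/(\delta^2\Delta)$,
\[
cT\le T_{\mathrm{ad}}\le CT,\qquad c\,\delta^{-p}\,T\le T_{\mathrm{fix}}\le C\delta^{-p}\,T.
\]
\item There is a member of $\mathcal P(n,\Delta,\delta)$ with the following property. For every set of fewer than $c\min(n/\Delta,\delta^{-p})$ inspection parameters there is a $j\le q$ such that $m_j=m_{j+1}$ on this set.
\end{enumerate}
\end{theorem}
At the separation boundary $T$ is of order $n$, so one evaluation per observation is optimal up to a constant. Away from the boundary, the order $T$ is attained by applying our procedure to a subsample. Part (b) shows that a bounded number of global inspection parameters cannot make all changes detectable in general, even if they are chosen from the data.

\section{Conclusion}\label{sec:concl}
A score procedure with a moving inspection parameter finds every sufficiently separated parameter change at the cost of one evaluation per observation. Under a Bernstein inequality it does so at the minimax rates.

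These results concern rates. The constants have not been optimized and are far too large for direct use, and we have not studied the behaviour in small samples. The search rule needs a number of blocks per level that is exponential in $p$, which the gradient rule avoids. The finite-sample results require upper bounds for $\kappa$ and for the noise level. It remains open whether the same cost and rates can be achieved without such bounds, or in the presence of arbitrary further changes below the detection boundary.

\appendix
\section*{Appendix}
\section{Proofs of Section~\ref{sec:thr}}
We begin with a deterministic property of the two update rules.

\begin{lemma}\label{le:update}
\begin{enumerate}[(a)]
\item The parameters used on level $\ell$ belong to $\cN_\ell$. They and $c_{\ell+1}$ lie in $B(c_\ell,14\kappa w_\ell)$.
\item Suppose that $\|c_\ell-\theta_j\|\le13\kappa w_\ell$, and that every block $W$ of level $\ell$ and its parameter $\vartheta$ satisfy $\|\oY_W-m_j(\vartheta)\|\le w_\ell$. Then $\|c_{\ell+1}-\theta_j\|\le13\kappa w_\ell/3$.
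\end{enumerate}
\end{lemma}
\begin{proof}
Write $w=w_\ell$. For the search rule, Assumption~\ref{as:tuning}(b) shows that there are between $1$ and $K$ candidates, and (a) holds by definition. In (b), some candidate is within $w/\kappa^3$ of $\theta_j$, and its block average has norm at most $2w$. By minimality $\|m_j(c_{\ell+1})\|\le3w$, so $\|c_{\ell+1}-\theta_j\|\le3\kappa w$.

For the gradient rule, the projection onto $\Theta$ is non-expansive and fixes $c_\ell$. Hence every $z$ lies in $\Theta\cap B(c_\ell,13\kappa w)$, which gives (a). In (b) both projections fix $\theta_j$. Monotonicity and the Lipschitz condition give
\[
\|\vartheta-\kappa^{-3}m_j(\vartheta)-\theta_j\|^2\le(1-2\kappa^{-4}+\kappa^{-4})\|\vartheta-\theta_j\|^2\le(1-\kappa^{-4}/2)^2\|\vartheta-\theta_j\|^2.
\]
Rounding and noise each contribute at most $\kappa^{-3}w$. Consecutive iterates $z,z'$ therefore satisfy
\[
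\|z'-\theta_j\|\le(1-\kappa^{-4}/2)\|z-\theta_j\|+2\kappa^{-3}w.
\]
After $K\ge8\kappa^4$ steps the distance is at most $(13e^{-4}+4)\kappa w\le13\kappa w/3$.
\end{proof}

Put $b_i=100\kappa^2w_i$, so that the threshold for significance is $5b_i$.

\begin{lemma}\label{le:track}
Let $\cE$ occur. Consider a run that starts in $I_j$, and let $\ell_0$ be the level whose time interval contains $k_j$. Every parameter that the run uses on a level $\ell\le\ell_0+1$ belongs to $\Theta_{j,\ell}$. Every admissible window $W$ of order $i$ that it completes on these levels satisfies
\begin{equation}\label{eq:two}
\|\oY_W\|\le b_i\quad\text{if }W\subset I_j,\qquad
\big|\|\oY_W\|-d_j\big|\le b_i\quad\text{if }W\subset I_{j+1}.
\end{equation}
\end{lemma}
\begin{proof}
We show by induction that $\|c_\ell-\theta_j\|\le13\kappa w_\ell$ for all $\ell\le\ell_0$ reached by the run. For $\ell=0$ this follows from $w_0\ge\diam\Theta$.

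Suppose that it holds for $\ell$. By Lemma~\ref{le:update}(a), the parameters on level $\ell$ are within $27\kappa w_\ell$ of $\theta_j$, so they belong to $\Theta_{j,\ell}$. If $\ell<\ell_0$, then all blocks of the level lie in $I_j$. The event $\cE$ then provides the hypothesis of Lemma~\ref{le:update}(b), and $w_\ell/3\le w_{\ell+1}$ completes the induction.

The update at the end of level $\ell_0$ may involve observations after $k_j$. However, two applications of Lemma~\ref{le:update}(a) bound the distance between $\theta_j$ and the parameters on level $\ell_0+1$ by
\[
27\kappa w_{\ell_0}+14\kappa w_{\ell_0+1}\le95\kappa w_{\ell_0+1}.
\]
This proves the first assertion.

An admissible window $W$ of order $i$ lies on a level $\ell\ge i$ and has a single parameter $\vartheta\in\Theta_{j,\ell}$. If $W\subset I_l$ with $l\in\{j,j+1\}$, then
\[
\|\oY_W-m_l(\theta_j)\|\le\kappa\|\vartheta-\theta_j\|+\|\oep_W(\vartheta)\|\le99\kappa^2w_\ell+w_i\le b_i.\qedhere
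\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:null}}]
Let $G=2^i$ and $n_j=|I_j\cup I_{j+1}|$. The left endpoints of the intervals of length $G$ in $I_j\cup I_{j+1}$ are covered by $\lfloor n_j/G\rfloor$ groups of $G$ consecutive integers, and $\sum_jn_j\le2n$. There are at most $\log_2(2n/G)$ levels $\ell$ with $i\le\ell\le\log_2n$, and $|\Theta_{j,\ell}|\le N$. A union bound gives \eqref{eq:alpha}.

By \eqref{eq:two}, on $\cE$ a run that starts in $I_j$ has no significant window ending by time $k_j$. So every run that ends with an alarm contains one of $k_1,\dots,k_q$. The runs are disjoint, hence $\hq\le q$.
\end{proof}

\section{Proofs of Section~\ref{sec:cons}}
\begin{proof}[\textbf{Proofs of Theorem~\ref{th:cons} and Proposition~\ref{pr:local}}]
For $j\le q$ define the integer $\lambda_j$ by
\[
K2^{\lambda_j}<|I_j|+K\le K2^{\lambda_j+1}.
\]
Since $|I_j|\ge4KG_j$ and $K\ge8$, we have $\lambda_j\ge i_j+2$ and $2^{\lambda_j+1}\le n/4+2\le n$. Put
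\[
\Theta_j^*=\bigcup_{\ell=\lambda_j-2}^{\lambda_j+1}\Theta_{j,\ell}.
\]
This deterministic set has at most $4N$ elements. Their distance from $\theta_j$ is at most $99\kappa w_{i_j}<d_j/(7\kappa)$.

We work on $\cE$ and use induction on $j$. The hypothesis is that the $j$th run starts at $s+1$, where
\begin{equation}\label{eq:ind}
k_{j-1}\le s\le k_{j-1}+|I_j|/2.
\end{equation}
This is true for $j=1$. Assume it for some $j\le q$.

\smallskip\noindent\emph{Step 1: the levels near $k_j$.}
By \eqref{eq:ind}, $k_j-o=k_j-s+K$ lies between $(|I_j|+K)/2$ and $|I_j|+K$. So the level $\ell_0$ containing $k_j$ is $\lambda_j-1$ or $\lambda_j$. The levels $\ell_0-1,\ell_0,\ell_0+1$ have index at least $i_j$ and length at least $8G_j$. They therefore cover
\[
R=(k_j-3G_j,\,k_j+3G_j]\subset I_j\cup I_{j+1}.
\]
The endpoints of their blocks lie in $o+G_j\mathbb Z$. Consequently every window of order at most $i_j$ in $R$ is admissible. If the run completes it, its parameter belongs to $\Theta_j^*$ by Lemma~\ref{le:track}.

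\smallskip\noindent\emph{Step 2: the alarm.}
By Theorem~\ref{th:null} there is no alarm up to time $k_j$. Since $d_j\ge7b_{i_j}$, \eqref{eq:two} shows that every completed window of order $i_j$ in $R\cap I_{j+1}$ is significant. The first two such windows end before $k_j+3G_j$. Hence the run ends with an alarm at a time $\tau=\tau_j$ with
\[
k_j<\tau<k_j+3G_j.
\]
As $3G_j\le|I_{j+1}|/2$, this proves \eqref{eq:ind} for $j+1$.

The first of the two windows that raise the alarm is significant, so it is not contained in $I_j$. Thus $\tau-G^*>k_j$, and the second window lies in $R\cap I_{j+1}$. If $G^*>G_j$, it would contain two consecutive significant windows of order $i_j$, the last ending at $\tau$. This contradicts the minimality of $G^*$, so $G^*\le G_j$.

Moreover $A>5b_{i^*}$, while $|A-d_j|\le b_{i^*}$ by \eqref{eq:two}. It follows that
\begin{equation}\label{eq:A}
b_{i^*}<d_j/4,\qquad 3d_j/8<A/2<5d_j/8.
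\end{equation}

\smallskip\noindent\emph{Step 3: classification of windows.}
Let $W\subset(k_j-3G_j,\tau]$ be a window of order at most $i^*$, with parameter $\vartheta\in\Theta_j^*$. Call $W$ \emph{wrong} if it lies in $I_j$ and is high, or lies in $I_{j+1}$ and is not high.

Suppose that $\|\oep_W(\vartheta)\|\le d_j/5$. If $W\subset I_l$ with $l\in\{j,j+1\}$, then
\[
\|\oY_W-m_l(\theta_j)\|\le d_j/7+d_j/5<3d_j/8.
\]
By \eqref{eq:A}, $W$ is then not wrong. In particular no window of order $i^*$ is wrong, because for these $\cE$ gives $\|\oep_W(\vartheta)\|\le w_{i^*}<d_j/5$.

\smallskip\noindent\emph{Step 4: the backward scan.}
At the start of the scan $x+G^*>k_j$. As long as this inequality holds, the examined window $(x-G^*,x]$ is covered by Step~3. If the window is high, it is not contained in $I_j$. Then $x>k_j$, and the inequality persists after the move. If it is not high, it is not contained in $I_{j+1}$, so $x-G^*<k_j$. Therefore
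\[
|x_{G^*}-k_j|<G^*.
\]

\smallskip\noindent\emph{Step 5: the refinement.}
We always have $|x_g-x_{2g}|\le2g$, so the intervals $[x_g-2g,x_g+2g]$ are nested. The first of them lies in $(k_j-3G^*,\tau]$. Hence Step~3 covers all windows used in the refinement, and
\begin{equation}\label{eq:nest}
|\hk_j-x_g|\le2g\qquad\text{for }g=G^*,G^*/2,\dots,1.
\end{equation}
For $g=G^*$ this gives $|\hk_j-k_j|<3G^*\le3G_j$. By induction, run $q+1$ starts in $I_{q+1}$, and it raises no alarm by Theorem~\ref{th:null}. This proves Theorem~\ref{th:cons}. It also proves the proposition if $G\ge G^*$.

Now let $G\le g<G^*$, assume \eqref{eq:local} and suppose that $|x_{2g}-k_j|<2g$. The four windows examined at bandwidth $g$ lie in $(k_j-4g,k_j+4g]$, so none of them is wrong.
\begin{itemize}
\item Either $(x_g,x_g+g]$ was found to be high, or $x_g=x_{2g}+2g>k_j$. In both cases $x_g+g>k_j$.
\item Either $(x_g-g,x_g]$ was found not to be high, or $x_g=x_{2g}-2g<k_j$. In both cases $x_g-g<k_j$.
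\end{itemize}
Thus $|x_g-k_j|<g$. Descending from $G^*$ gives $|x_G-k_j|<G$, and \eqref{eq:nest} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:loc}}]
For $g\le G_j$ the interval $(k_j-4g,k_j+4g]$ lies in $I_j\cup I_{j+1}$. The left endpoints of its subintervals of length $g$ are covered by eight groups of $g$ consecutive integers. So \eqref{eq:local} fails at bandwidth $g$ with probability at most $8\cdot4N\,\pi(g,d_j/5)$. Sum over $g=2^vG$ and apply Proposition~\ref{pr:local}.
\end{proof}

\section{Proofs of Section~\ref{sec:reg}}
We use three published inequalities. Let $S_J$ be the sum of a real random sequence over an interval $J$, and let $S_J^*$ be the maximum of $|S_{J'}|$ over the initial parts $J'$ of $J$.
\begin{enumerate}[(i)]
\item If $P(|S_J|>y)\le a_1\exp\{-a_2y^2/(|J|+y)\}$ for all $J$ and $y\ge0$, then the same holds for $S_J^*$ with $a_2/2$ in place of $a_2$ and a constant $C(a_1,a_2)$ in place of $a_1$ \citep[Theorem~1]{KM}.
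\item If $r>2$ and $E|S_J|^r\le a_1|J|^{r/2}$ for all $J$, then $E(S_J^*)^r\le C(r)\,a_1|J|^{r/2}$ \citep[Theorem~1]{Mor}.
\item Let $2<r<v$. Suppose that the sequence is centred, has $L^v$-norms at most $b$, and has strong mixing coefficients at most $at^{-\beta}$ with $\beta>rv/(2(v-r))$. Then $E|S_J|^r\le C(r,v,a,\beta)\,b^r|J|^{r/2}$ \citep[Theorem~4.1]{SY}.
\end{enumerate}
Finite sequences are extended by zeros where necessary.

\begin{proof}[\textbf{Proof of Lemma~\ref{le:pi}}]
The intervals $W$ in the definition of $\pi(G,u)$ lie in $J\cup J'$, where $J=(a,a+2G]\cap I_j$ and $J'=(a,a+2G]\cap I_{j+1}$. Each coordinate of $G\oep_W(\theta)$ is at most $2S_J^*+2S_{J'}^*$ in absolute value, with the sums formed from that coordinate. So $\|\oep_W(\theta)\|>u$ forces one of $2p$ such maxima to exceed $Gu/(4\sqrt p)$.

By (i) this has probability at most $C_0\exp\{-cG\min(u^2,u)\}$ for some $c>0$, which gives \eqref{eq:exp} for $\sigma\ge\max(1,1/c)$. By (ii) and Markov's inequality we obtain \eqref{eq:pol}. Both bounds remain true when $\sigma$ is increased.
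\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:rates}}]
Below, $C'$ denotes constants with the same dependence as $C$. They do not depend on the choice of $C$.

\smallskip\noindent\emph{Thresholds.}
In both cases $w_0\ge\sigma\ge\diam\Theta$, and $w_i$ decreases in $i$. In \eqref{eq:wexp} we have $\xi_{i+1}\ge\log64$ and $\xi_i=\xi_{i+1}+\log8$. Hence $\xi_{i+1}\ge2\xi_i/3$ and $w_{i+1}\ge w_i/3$. In \eqref{eq:wpol}, $r\ge2$ gives $w_{i+1}/w_i\ge\frac12(4/5)^{3/2}>1/3$. So Assumption~\ref{as:tuning}(a) holds.

Put $y_i=n/2^i\ge1$. In case (a), $\pi(2^i,w_i)\le C_0e^{-\xi_i}=\alpha/(8Ny_i^3)$. Since $\log_2(2y_i)\le2y_i$,
\[
\overline\alpha\le\frac\alpha2\sum_i\frac1{y_i}\le\alpha.
\]
In case (b), $\pi(2^i,w_i)\le\alpha/(Ny_i\log_2^3(16y_i))$, so $\overline\alpha\le2\alpha\sum_{v\ge4}v^{-2}\le\alpha$.

\smallskip\noindent\emph{Spacing.}
As $\delta_j\le\sigma$ and $n/\Delta_j\ge2$, either separation condition implies $\Delta_j\ge4K$ if $C$ is large. Let $i$ be maximal with $4K2^i\le\Delta_j$. Then $2^i>\Delta_j/(8K)$. In case (a),
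\[
\frac{\xi_i}{2^i}\le\frac{C'}{\Delta_j}\log\frac n{\alpha\Delta_j}\le\frac{C'}C\,\delta_j^2.
\]
In case (b) we obtain $w_i^2\le(C'/C)\,\delta_j^2$ in the same way. Using $\delta_j\le\sigma$ again, for large $C$ we have in both cases
\[
w_i\le\frac{\delta_j}{700\kappa^3}\le\frac{d_j}{700\kappa^2}.
\]
Thus Assumption~\ref{as:space} holds and Theorem~\ref{th:cons} applies.

\smallskip\noindent\emph{Localization.}
For $y<6\sigma^2$ the claimed bounds are trivial if $C$ is large. Otherwise let $G$ be the largest power of two with $3G\le y/\delta_j^2$, so that
\begin{equation}\label{eq:G}
G>y/(6\delta_j^2)\ge\sigma^2/\delta_j^2\ge1.
\end{equation}
Since $d_j\ge\delta_j/\kappa$, Theorem~\ref{th:loc} bounds the probability in question by
\[
32NC_0\sum_{v\ge0}\exp\Big(-\frac{2^vy}{150\kappa^2\sigma^2}\Big)
\qquad\text{or}\qquad
32N\sum_{v\ge0}\Big(\frac{150\kappa^2\sigma^2}{2^vy}\Big)^{r/2},
\]
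respectively. This proves (a) and (b).

\smallskip\noindent\emph{Time.}
A run of length $l$ contains at most $l/2^i$ windows of order $i$. For $i\ge1$, each average is computed from two averages of order $i-1$ and compared once with its threshold. Each alarm is followed by at most $C'l$ further comparisons. On a regular grid in a box, either update rule takes at most $C'$ operations per block. The total is at most $C'n$.

\smallskip\noindent\emph{Memory.}
Keep only the last $L$ window averages of each order. If the scan or the refinement asks for an average that has been discarded, report the current position. The alarms and the inspection parameters are unaffected as long as $L\ge2$.

In case (a) we have $\xi_i\le C'\log(n/\alpha)$, so the minimality of $i_j$ gives $G_j\le C'\delta_j^{-2}\log(n/\alpha)$. On $\cE$, \eqref{eq:A} gives $\sigma/\sqrt{G^*}\le w_{i^*}\le\delta_j$, that is, $G^*\ge\sigma^2/\delta_j^2$. All windows examined after the alarm lie in $(\tau_j-6G_j,\tau_j]$. For $L=\lceil C'\log(n/\alpha)\rceil$ with $C'$ large, those of length at least $\sigma^2/\delta_j^2$ are therefore still stored.

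So the scan and all refinement steps with $g\ge\sigma^2/\delta_j^2$ are carried out, and \eqref{eq:nest} holds for these $g$. Proposition~\ref{pr:local} thus remains valid for $G\ge\sigma^2/\delta_j^2$. By \eqref{eq:G} only such $G$ were used above. The storage needed is at most $C'L\log n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:mixing}}]
The ratio $\|m_j(\theta)\|/\|\theta-\theta_j\|$ is bounded away from zero. Near $\theta_j$ this follows from the invertible Jacobian, and elsewhere from continuity, compactness and the uniqueness of the zero. So Assumption~\ref{as:model} holds with $\kappa=\log n$ for large $n$.

Choose $r'\in(r,r_*)$ and apply (iii) with exponent $r'$ and $v=2+\nu$. Lemma~\ref{le:pi} and $\pi\le1$ then give \eqref{eq:pol} with exponent $r$ and a constant $\sigma_0$ that does not depend on $n$. For large $n$ we have $\sigma=\log n\ge\sigma_0$. The first part of the preceding proof yields Assumption~\ref{as:tuning}(a) and $P(\cE^c)\le1/\log n$.

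Let $i$ be maximal with $4K2^i\le n^\gamma$. Since $K=N$ is bounded by a power of $\log n$,
\[
\kappa^2w_i\le(\log n)^{O(1)}\,n^{-\gamma/2+(1-\gamma)/r}\to0.
\]
The $d_j$ are fixed and positive, so Assumption~\ref{as:space} holds for large $n$. Theorem~\ref{th:cons} gives $P(\hq=q)\to1$.

As $N$ diverges, we use Proposition~\ref{pr:local} rather than Theorem~\ref{th:loc}. Fix $j$ and put $\rho=d_j/(7\log n)$. For $\theta$, $g$ and $W$ as in \eqref{eq:local},
\[
\|\oep_W(\theta)\|\le\|\oep_W(\theta_j)\|+\frac1g\sum_{t=k_j-4g+1}^{k_j+4g}\big(F_\rho(X_t)+EF_\rho(X_t)\big).
\]
For a stationary sequence $V_t\ge0$, the maximal ergodic inequality states that
\[
P\Big(\sup_l\,l^{-1}\sum_{t=1}^lV_t>y\Big)\le EV_1/y.
\]
Apply it to $F_\rho(X_t)$, forwards from $k_j+1$ in regime $j+1$ and backwards from $k_j$ in regime $j$. Since $\rho\to0$, the last term in the bound for $\|\oep_W(\theta)\|$ is $o_P(1)$ uniformly in $g\le G_j$. A union bound at the single parameter $\theta_j$ now gives
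\[
\limsup_{n\to\infty}P\big(\cE\cap\{|\hk_j-k_j|\ge3G\}\big)\le8\sum_{v\ge0}\Big(\frac{10\sigma_0}{d_j\sqrt{2^vG}}\Big)^r.
\]
The right side tends to zero as $G\to\infty$, and $q$ is fixed.
\end{proof}

\section{Proofs of Section~\ref{sec:cost}}
The lower bounds rest on a Gaussian version of a familiar fact about noisy queries \citep[compare][]{FRPU}.

\begin{lemma}\label{le:bits}
Let $M\ge2$ and let $\omega$ be uniform on $\{0,1\}^M$. Given $\omega$, let $Z_{i,u}\sim N(\delta\omega_i,1)$, $i\le M$, $u\ge1$, be independent. A randomized sequential rule that looks at no more than $M\log M/(4\delta^2)$ of these variables identifies $\omega$ with probability at most
\[
\eta_M=\frac{32}{\log M}+\big(1+M^{-1/2}\big)^{-M/4}.
\]
\end{lemma}
\begin{proof}
By exchangeability we may assume that each row $i$ is read in its natural order. Let $U_i$ be the number of entries read, and put $\Lambda_i(u)=\sum_{v\le u}(\delta Z_{i,v}-\delta^2/2)$. The choices made by the rule contribute a factor to the likelihood that does not depend on $\omega$. Hence the $\omega_i$ are independent under the posterior, with log odds $\Lambda_i(U_i)$. The probability of success is therefore at most
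\[
E\prod_{i=1}^M\big(1+e^{-|\Lambda_i(U_i)|}\big)^{-1}.
\]
At least $M/2$ rows have $U_i\le u_0:=\log M/(2\delta^2)$. Given $\omega$, for $u\le u_0$ the variable $\Lambda_i(u)$ has mean at most $(\log M)/4$ in absolute value and variance at most $(\log M)/2$. Kolmogorov's inequality gives
\[
P\Big(\max_{u\le u_0}|\Lambda_i(u)|>\tfrac12\log M\Big)\le\frac8{\log M}.
\]
By Markov's inequality, this event occurs for more than $M/4$ rows with probability at most $32/\log M$. Otherwise at least $M/4$ factors of the product are at most $(1+M^{-1/2})^{-1}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:cost}}]
\emph{Upper bounds.}
By Hoeffding's inequality for sub-Gaussian variables and Lemma~\ref{le:pi}, \eqref{eq:exp} holds with constants depending only on $p$. This is also true for every subsample. For a large $C_1=C_1(p)$ put
\[
h=\Big\lfloor\frac{\delta^2\Delta}{C_1\log(n/\Delta)}\Big\rfloor.
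\]
Then $1\le h\le\Delta$ if $C\ge C_1$ and $c\le1$. The series $X_h,X_{2h},\dots$ has length $n'=\lfloor n/h\rfloor\le2C_1T$ and change points $\lfloor k_j/h\rfloor$. Its segments have length at least $\Delta'=\lfloor\Delta/h\rfloor\ge\Delta/(2h)$. In particular
\[
n'/\Delta'\le2n/\Delta,\qquad\delta^2\Delta'\ge(C_1/2)\log(n/\Delta).
\]

Apply the search rule to this series with $\kappa=2$. As threshold $w_i$ take the maximum of $\delta/(700\kappa^3)$ and the value in \eqref{eq:wexp} for sample size $n'$ and $\alpha=1/4$. Taking this maximum preserves Assumption~\ref{as:tuning}(a) and does not increase $\overline\alpha$. Let $\cN_i=2^{-v}\mathbb Z^p\cap\Theta$, where $v\ge0$ is minimal with $\sqrt p\,2^{-v}\le w_i/\kappa^3$. Whatever the thresholds, Assumption~\ref{as:tuning}(b) then holds with $N=N(p)$.

As in the proof of Theorem~\ref{th:rates}, for large $C_1$ the maximal $i$ with $4K2^i\le\Delta'$ exists and has $w_i\le\delta/(700\kappa^3)$. So Assumption~\ref{as:space} holds with $G_j\le\Delta'/32$. Multiply the resulting estimators by $h$. By Theorem~\ref{th:cons}, with probability at least $3/4$ their number is $q$ and their errors are less than $3hG_j<\Delta/2$. Thus $T_{\mathrm{ad}}\le2C_1T$.

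The grids $\cN_i$ are nested, and the finest has at most $C(p)\delta^{-p}$ points. Requesting all of them at all $n'$ times allows the procedure to be run afterwards. This gives the upper bound for $T_{\mathrm{fix}}$.

\smallskip\noindent\emph{A family of models.}
Let $e_1$ be the first unit vector and $\varphi(v)=\min\{1,(3-v)_+/2\}$. For observations of the form $x=(a,z)\in\mathbb R^p\times\mathbb R$ define
\[
H((a,z),\theta)=\theta-a-z\,\varphi(\|\theta-a\|/\delta)\,e_1.
\]
For small $\delta$ there are $Q\ge c(p)\delta^{-p}$ points $a_1,\dots,a_Q$ whose balls $B(a_v,3\delta)$ are disjoint and contained in $\Theta$.

Let $a$ be one of these points and $Z\sim N(\mu,1)$ with $\mu\in\{0,\delta\}$. Then $\theta\mapsto EH((a,Z),\theta)$ differs from $\theta-a$ by a function with Lipschitz constant at most $1/2$, and it vanishes at $a+\mu e_1$. It therefore satisfies the inequalities of Assumption~\ref{as:model} with $\kappa=2$. The norm of the centred score is at most $|Z-\mu|$, and $Ee^{(Z-\mu)^2/4}=\sqrt2\le2$.

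Put $M=\lfloor(n-\Delta)/(2\Delta)\rfloor$. For $\omega\in\{0,1\}^M$ let $X_t=(a,Z_t)$ with independent Gaussian $Z_t$ of variance one. Let their mean be $\delta\omega_i$ on $((2i-1)\Delta,2i\Delta]$, $i\le M$, and zero elsewhere. All these models belong to $\mathcal P(n,\Delta,\delta)$. Their change points are multiples of $\Delta$, so a successful output determines $\omega$ by rounding.

\smallskip\noindent\emph{Lower bounds.}
Let $\omega$ be uniform, and take $C$ so large that $\eta_M<1/2$. Given $a$, a request $(t,\theta)$ reveals at most $Z_t$, and it reveals nothing if $\theta\notin B(a,3\delta)$. The $Z_t$ outside the $M$ intervals are independent of $\omega$ and only act as additional randomization. Lemma~\ref{le:bits} gives
\[
T_{\mathrm{ad}}>\frac{M\log M}{4\delta^2}\ge cT.
\]
Now suppose that at most $QM\log M/(16\delta^2)$ requests are chosen in advance. Their distribution does not depend on the model. So for some $v$ the expected number of requests with $\theta\in B(a_v,3\delta)$ is at most $M\log M/(16\delta^2)$. This number exceeds $M\log M/(4\delta^2)$ with probability at most $1/4$.

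Take $a=a_v$ and apply Lemma~\ref{le:bits} to the rule that gives up in that event. The original procedure succeeds with probability at most $1/4+\eta_M<3/4$. Hence $T_{\mathrm{fix}}\ge c\,\delta^{-p}T$, which completes the proof of (a).

\smallskip\noindent\emph{Part (b).}
Let $Q'=\min(Q,\lfloor n/(2\Delta)\rfloor)$ and divide the sample into $2Q'$ segments of length at least $\Delta$. On segments $2v-1$ and $2v$ let $X_t=(a_v,Z_t)$, where $Z_t$ has mean $0$ and $\delta$, respectively. All jumps have size at least $\delta$, so this model belongs to $\mathcal P(n,\Delta,\delta)$. The functions $m_{2v-1}$ and $m_{2v}$ agree outside $B(a_v,3\delta)$. A set with fewer than $Q'$ elements misses one of these $Q'$ disjoint balls.
\end{proof}

\end{document}
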